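\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Multicalibrated Partitions for Halfspaces with Boundary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
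Labels that follow a linear rule are usually least reliable near its decision boundary. We study the model in which an adversary may flip the label of $x$ with any probability up to $\eta(|w\cdot x|)$, where the vector $w$ and the nonincreasing \emph{envelope} $\eta$ are both unknown. The envelope may exceed $1/2$. The model contains Massart noise, the misspecified generalized linear models of Chen, Koehler, Moitra and Yau, and arbitrary labels in a band around the boundary. The goal is to match the error $\E[\eta(|w\cdot x|)]$. For non-constant envelopes, the known efficient learners pay polynomially for an inverse margin $1/\gamma$ or for a Lipschitz constant.

We show that this price is unnecessary. Under every distribution in $d$ dimensions, the goal can be met up to $\eps$ in polynomial time from $\poly(d/\eps)$ examples, with no margin, norm bound or continuity assumption. A second algorithm needs only $\widetilde O(d\log^2(1/\gamma)/\eps^2)$ examples, which is optimal in $d$ and $\eps$ up to logarithms. It also runs online against adaptively chosen points, with $\widetilde O(\sqrt{dT}\log(1/\gamma))$ excess mistakes. This answers questions of Chandrasekaran, Kontonis, Stavropoulos and Tian on unknown links and on misspecification.

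Both algorithms build on the multicalibrated partitions that Gopalan, Reingold, Sharan and Wieder introduced for importance weights. We define a scale-free version of these partitions and show that it sandwiches the bias of the label in each state between the envelope and the Bayes optimum.
\end{abstract}

\section{Introduction}

Picture a panel that approves or rejects applications. Its decisions mostly follow a linear score $w\cdot x$. Clear cases are decided correctly almost every time, and harder cases less often. Borderline cases may be settled by considerations that push consistently in the wrong direction. We see past decisions, but we are told neither the score nor how fast the panel's reliability decays. How well can we predict the next decision?

We model this by a distribution $\D$ on pairs $(x,y)\in\R^d\times\{\pm1\}$ such that, for every $x$,
\begin{equation}\label{eq:model}
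\Pr[y\ne\sgn(w\cdot x)\mid x]\le\eta(|w\cdot x|).
\end{equation}
Here $\sgn(0)=1$, and $\eta:[0,\infty)\to[0,1]$ is any nonincreasing function. We say that $\D$ \emph{has envelope} $(w,\eta)$. Below the envelope, the noise can depend on $x$ in any way.

Several well-studied problems take this form. A constant envelope below $1/2$ is Massart noise \cite{MN06}, and it is random classification noise \cite{AL88} when \eqref{eq:model} is tight. If $\sigma$ is an odd monotone link, the envelope $(1-\sigma(s))/2$ describes a generalized linear model (GLM) whose noise an adversary may reduce. Adding a constant $\zeta$ gives the misspecified GLMs of \cite{CKMY20}, in which the Bayes classifier need not be a halfspace. The envelope $\one[s<\rho]$ allows arbitrary labels in a band of unknown width $\rho$.

\subsection{Computational Limitations}

Matching the error of the best halfspace is intractable under standard cryptographic assumptions, even for a constant envelope \cite{DKMR22}. In that case efficient statistical query algorithms cannot noticeably beat the envelope itself \cite{NT22}. We therefore use the benchmark of \cite{CKMY20,CKST24},
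\[ \bar\eta=\E[\eta(|w\cdot x|)], \]
which is the error of $w$ when the adversary uses its whole budget.

For constant envelopes, error $\bar\eta+\eps$ is achievable in polynomial time under every distribution \cite{DGT19,DKT21}. Less is known for other envelopes. Chen, Koehler, Moitra and Yau \cite{CKMY20} handle unknown $L$-Lipschitz links and misspecification on the unit ball, at a cost polynomial in $L$. Chandrasekaran, Kontonis, Stavropoulos and Tian \cite{CKST24} use $\widetilde O(\gamma^{-2}\eps^{-4})$ examples when the link is known, $\zeta=0$, and the data have margin $\gamma$. They ask for sample-efficient learners that allow an unknown link and $\zeta>0$, and whether the extra factor $\eps^{-2}$ is needed. They also ask for algorithms with about $d/\eps^2$ examples, independently of the margin.

{\bf The difficulty of scale: } Both $L$ and $1/\gamma$ can be exponential in the length of the input. For constant envelopes one manufactures a margin by rescaling each example, as in the Forster transform \cite{DKT21}. This is harmless because the noise bound ignores $|w\cdot x|$. For a general envelope, rescaling can turn an unreliable point into one that looks reliable, and the model is lost.

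\subsection{Sandwiching Bounds for the Label Bias}

Gopalan, Reingold, Sharan and Wieder \cite{GRSW21} call a partition of the domain \emph{multicalibrated} for two distributions if no test from a given class distinguishes them inside any state of the partition. They show that the resulting importance weights are sandwiched between two quantities defined by the ground truth. We apply their idea to the distributions of positive and negative examples, with linear functions as tests. The condition then says that $y$ is uncorrelated with $x$ inside every state.

Write $f(x)=\E[y\mid x]$, $g=1-2\eta$ and $z=w\cdot x$. Let $m(S)$ be the mean label in a state $S$. If $y$ and $z$ are exactly uncorrelated in $S$, then
\[ |m(S)|\,\E[|z|\mid S]\ \ge\ \E[yz\mid S]\ \ge\ \E[g(|z|)|z|\mid S]\ \ge\ \E[g(|z|)\mid S]\;\E[|z|\mid S]. \]
The last step holds because $g$ is nondecreasing. Dividing by $\E[|z|\mid S]$, when it is positive, gives the left half of the {\bf sandwiching bounds}
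\begin{equation}\label{eq:sandwich}
\E[g(|z|)\mid S]\ \le\ |m(S)|\ \le\ \E[|f(x)|\mid S].
\end{equation}
So the majority label of each state is as accurate as the envelope promises, although we never learn $w$ or $\eta$.

\subsection{Multi-accuracy Is Not Enough}

The correlation must vanish state by state. Take $d=1$ and a small constant envelope $\eta$. Let $S_1=\{-1,1\}$ have mass $1-\eta$ and clean labels. Let $S_2=\{R,2R\}$ have mass $\eta$, with $f(R)=1$ and $f(2R)=1-2\eta$. Each state splits its mass evenly. The two states contribute $1-\eta$ and $-\eta^2R/2$ to $\E[(y-m(S))x]$, and these cancel when $R=2(1-\eta)/\eta^2$. The predictor $m(S)$ is then calibrated, and multi-accurate for all linear tests. Yet its sign errs with probability at least $(1-\eta)/2$.

\subsection{Multi-calibration Without a Scale}

The usual additive error $\alpha$ in multi-calibration costs $\alpha/\E[|z|\mid S]$ in \eqref{eq:sandwich}, which brings the margin back. We need an error that is relative to the size of the test. Such an error cannot be estimated from samples as it stands, since a few distant points may dominate a linear function.

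{\bf Trimming: } We let each state reduce the weight of a $\beta$ fraction of its points, without looking at their labels. All other points keep weight one. This costs only $\beta$ in \eqref{eq:sandwich}, and it is enough to make the relative condition testable. A split-and-merge procedure then finds the partition.

{\bf Many trimming levels at once: } Auditing each state separately, at a single trimming level, is wasteful in samples. Our second algorithm audits unions of consecutive states at logarithmically many trimming levels. Its analysis uses one audit for each distance from the boundary, and integrates over the distances.

\subsection{Summary of Our Contributions}

Our first result needs no assumption beyond \eqref{eq:model}.

\begin{theorem}\label{thm:free}
Let $\D$ be any distribution on $\mathbb Q^d\times\{\pm1\}$ with an unknown envelope $(w,\eta)$. There is an algorithm that draws $\poly(d,1/\eps,\log(1/\delta))$ examples, runs in time polynomial in their total bit length, and with probability $1-\delta$ returns a classifier of error at most $\bar\eta+\eps$.
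\end{theorem}

The next two results take a resolution $\gamma\in(0,1/2]$ as input, and assume that $\norm{w}\le1$ and $\norm{x}\le1$. Define $\eta_\gamma(s)=\max(\eta(s),1/2)$ for $s<\gamma$, and $\eta_\gamma(s)=\eta(s)$ for $s\ge\gamma$.

\begin{theorem}\label{thm:online}
There is an online algorithm using $\poly(d,T,\log(1/\gamma))$ arithmetic operations with the following guarantee. If the points $x_1,\dots,x_T$ are chosen adaptively and each label obeys \eqref{eq:model} given the past, then its predictions $\hat y_t$ satisfy, for every stopping time $\tau\le T$,
\[ \E\sum_{t\le\tau}\Big(\one[\hat y_t\ne y_t]-\eta_\gamma(|w\cdot x_t|)\Big)\le O\big(\sqrt{dT\log T}\,\log(T/\gamma)\big). \]
\end{theorem}

\begin{theorem}\label{thm:pac}
There is an algorithm that draws $n=\widetilde O\big(d\log^2(1/\gamma)\log(1/\delta)/\eps^2\big)$ examples from a distribution with an unknown envelope $(w,\eta)$, uses $\poly(n)$ arithmetic operations, and with probability $1-\delta$ returns a classifier of error at most $\E[\eta_\gamma(|w\cdot x|)]+\eps$.
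\end{theorem}

Here $\widetilde O$ hides powers of $\log(d\log(1/\gamma)/\eps)$. These results compare with earlier work as follows.
\begin{enumerate}
\item If the data have margin $\gamma$, the benchmark of Theorem~\ref{thm:pac} is exactly $\bar\eta$. Relative to \cite{CKST24}, the rate improves from $\eps^{-4}$ to $\eps^{-2}$, and $\gamma^{-2}$ is replaced by $d\log^2(1/\gamma)$. The link may be unknown and the model misspecified.
\item For a $\zeta$-misspecified GLM with an $L$-Lipschitz link and no margin, take $\gamma=\min(\eps/L,1/2)$. We get error $\E[(1-|\sigma(w\cdot x)|)/2]+\zeta+2\eps$ from $\widetilde O(d\log^2(2+L)/\eps^2)$ examples. The cost in \cite{CKMY20} is polynomial in $L$.
\item For online Massart halfspaces, \cite{DKTZ24} obtain $O(T^{3/4}/\gamma)$ excess mistakes. Theorem~\ref{thm:online} improves the dependence on $T$ and on $\gamma$, and covers all envelopes.
\item The factor $d/\eps^2$ is necessary. The standard lower bound \cite[Chapter 5]{AB99} flips the labels of $d$ shattered points at rate $1/2-\Theta(\eps)$. Placed on the coordinate vectors, this instance has a constant envelope and margin $d^{-1/2}$.
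\end{enumerate}
The results have three limits. The earlier bounds in items 1--3 are free of $d$, so they can be smaller than ours when the margin is large. Our classifiers are not halfspaces. Finally, the polynomial in Theorem~\ref{thm:free} has high degree: we reach the rate $d/\eps^2$ only up to the factor $\log^2(1/\gamma)$.

\subsection*{Outline of this Paper}

Section~\ref{sec:def} defines scale-free multi-calibration, and Section~\ref{sec:sandwich} derives the sandwiching bounds from it. Section~\ref{sec:alg} computes the partition and proves Theorem~\ref{thm:free}. Section~\ref{sec:online} proves Theorem~\ref{thm:online}. Section~\ref{sec:related} traces the origins of our tools. Appendix~\ref{app} contains one technical lemma and the proof of Theorem~\ref{thm:pac}.

\section{Scale-Free Multi-calibration}\label{sec:def}

Let $G(x)=g(|w\cdot x|)\in[-1,1]$. Condition \eqref{eq:model} is equivalent to
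\begin{equation}\label{eq:adv}
\sgn(w\cdot x)f(x)\ge G(x).
\end{equation}
A classifier $h$ has error $(1-\E[yh(x)])/2$, and $\bar\eta=(1-\E[G])/2$. For a positive definite matrix $\Sigma$ we write $\norm{v}_\Sigma=\sqrt{v^\top\Sigma v}$. Through Section~\ref{sec:alg} we assume that the last coordinate of $x$ is $1$, which costs one extra dimension.

\begin{definition}\label{def:mc}
Let $\D$ have finite support and let $V\subseteq\R^d$. A set $S$ of positive mass is $(\alpha,\beta)$-\emph{calibrated} for $(\D,V)$ if there is a function $\omega:S\to[0,1]$ with $\Pr[\omega(x)<1\mid S]\le\beta$ such that, for all $v\in V$,
\begin{equation}\label{eq:mc}
\Big|\E\big[(y-m(S))\,\omega(x)\,v\cdot x\mid S\big]\Big|\le\alpha\Big(1+\E\big[\omega(x)|v\cdot x|\mid S\big]\Big).
\end{equation}
A partition is $(\alpha,\beta)$-\emph{multicalibrated} for $(\D,V)$ if its $(\alpha,\beta)$-calibrated states have total mass at least $1-\beta$.
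\end{definition}

The uncalibrated states play the role of the exceptional sets in \cite{GRSW21}. We will take $V$ to be a ball of exponentially large radius. It only has to contain the following rescalings of $w$.

\begin{definition}
For $\theta\in\R$, a vector $u$ is a $\theta$-\emph{separator} if every $x$ in the support satisfies
\[ \sgn(w\cdot x)\,u\cdot x\ge1\ \text{ when }G(x)>\theta,\qquad 0\le\sgn(w\cdot x)\,u\cdot x\le1\ \text{ when }G(x)\le\theta. \]
\end{definition}

\begin{lemma}\label{lem:sep}
Suppose the support consists of rational points of total bit length $\ell$. There is an integer $U=2^{\poly(\ell)}$, depending only on $\ell$, such that every $\theta$ has a separator of norm at most $U$.
\end{lemma}
\begin{proof}
Let $A$ be the set of support points with $G(x)>\theta$. If $A$ is empty, take $u=0$. If $A$ is the whole support, add a small positive number to the last coordinate of $w$, so that every point lies strictly on its own side, and scale up. Otherwise let $t=\min_{x\in A}|w\cdot x|$. By monotonicity $t>|w\cdot x|$ for every support point outside $A$, so $u=w/t$ works. The separator conditions are thus a feasible system of linear inequalities of bit length $O(\ell)$. Such a system has a solution of bit length $\poly(\ell)$.
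\end{proof}

\section{Multi-calibration Implies Sandwiching Bounds}\label{sec:sandwich}

\begin{theorem}\label{thm:sandwich}
Let $\D$ have finite support and envelope $(w,\eta)$, and let $V$ contain a $\theta$-separator for every $\theta$. If $S$ is $(\alpha,\beta)$-calibrated for $(\D,V)$, then
\[ \E[G\mid S]-2\alpha-\beta\ \le\ |m(S)|\ \le\ \E[|f|\mid S]. \]
If the partition $\mS$ is $(\alpha,\beta)$-multicalibrated, then $\sum_{S\in\mS}\D(S)|m(S)|\ge\E[G]-2\alpha-2\beta$.
\end{theorem}
\begin{proof}
The upper bound is Jensen's inequality. For the lower bound, let $\theta=|m(S)|+\alpha$ and let $u\in V$ be a $\theta$-separator. Every $x$ in the support satisfies
\[ (f(x)-m(S))\,u\cdot x-\alpha|u\cdot x|\ \ge\ (G(x)-\theta)\,|u\cdot x|\ \ge\ G(x)-\theta. \]
The first inequality is \eqref{eq:adv}. The second holds because $|u\cdot x|\ge1$ where $G-\theta$ is positive, and $|u\cdot x|\le1$ elsewhere.

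Multiply by $\omega(x)$ and average over $S$. By \eqref{eq:mc}, the left side averages to at most $\alpha$. Since $G-\theta\le1$, we have $\omega(G-\theta)\ge G-\theta-\one[\omega<1]$. Hence $\alpha\ge\E[G\mid S]-\theta-\beta$, which is the lower bound. For the last claim, sum over the states and use $\E[G\mid S]-|m(S)|\le1$ on the uncalibrated ones.
\end{proof}

\section{Algorithm for Scale-Free Multi-calibration}\label{sec:alg}

The algorithm works on a single sample of size $n$. We write $\hD$ for the empirical distribution and $\hE_S$ for the empirical average over $S$, and we set
\[ \hat m(S)=\hE_S[y],\qquad \cov_S(C)=\hE_S\big[(y-\hat m(S))\one_C(x)\big]. \]
Let $U$ be given by Lemma~\ref{lem:sep} for the sample, and let $V$ be the ball of radius $U$. Our parameters are
\[ \alpha=\beta=\frac\eps3,\qquad \alpha'=\frac{\alpha\beta}{32d},\qquad k=\Big\lceil\frac2{\alpha'\beta}\Big\rceil. \]
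Let $\mC$ be the class of sets defined by three polynomial inequalities of degree at most two. Its VC dimension is $O(d^2)$. We first analyze the two operations applied to a single state.

\medskip\noindent{\bf Operation Trim$(S)$.} Start from $\omega_0\equiv1$. For $i\ge0$ let
\[ \Sigma_{i+1}=\frac{4d}\beta\,\hE_S\big[\omega_i(x)^2xx^\top\big]+U^{-2}I, \]
and let $\omega_{i+1}(x)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\omega_{i+1}(x)\norm{x}_{\Sigma_{i+1}^{-1}}\le1$. Stop at the first $i\ge1$ with $\det\Sigma_{i+1}\ge\frac12\det\Sigma_i$. Return $\Sigma=\Sigma_i$ and $\omega(x)=1/\max(1,\norm{x}_{\Sigma^{-1}})$.

\begin{lemma}\label{lem:trim}
Trim runs in polynomial time. Its output satisfies $\hE_S\one[\omega<1]\le\beta$ and
\[ \norm{v}_\Sigma\le\frac{8d}\beta\Big(1+\hE_S\big[\omega(x)|v\cdot x|\big]\Big)\qquad\text{for all }v\in V. \]
\end{lemma}
\begin{proof}
We have $\omega_1\le\omega_0$. Smaller weights give a smaller matrix, and a smaller matrix gives smaller weights. So $\Sigma_1\succeq\Sigma_2\succeq\dots\succeq U^{-2}I$, and the determinant can halve at most $\log_2(U^{2d}\det\Sigma_1)$ times. Every weight is a power of two that is at least $\min(1,1/(2U\norm{x}))$, so all numbers have polynomial length.

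At the final index $i$, a point with $\omega(x)<1$ has $\omega_i(x)\norm{x}_{\Sigma^{-1}}>1/2$. The first claim follows from
\[ d\ \ge\ \mathrm{tr}(\Sigma_i^{-1}\Sigma_{i+1})\ \ge\ \frac{4d}\beta\,\hE_S\big[\omega_i^2\norm{x}_{\Sigma^{-1}}^2\big]\ \ge\ \frac d\beta\,\hE_S\one[\omega<1]. \]
The eigenvalues of $\Sigma_i^{-1}\Sigma_{i+1}$ lie in $(0,1]$ and have product at least $1/2$, so $\Sigma\preceq2\Sigma_{i+1}$. Also $\omega_i\le\omega$, and $\omega(x)|v\cdot x|\le\norm{v}_\Sigma$ by Cauchy--Schwarz. For $v\in V$ this gives
\[ \norm{v}_\Sigma^2\le\frac{8d}\beta\norm{v}_\Sigma\,\hE_S\big[\omega|v\cdot x|\big]+2. \]
If $\norm{v}_\Sigma\ge1$ we divide by it. Otherwise the second claim is immediate.
\end{proof}

For $\norm{v}_\Sigma\le1$, the function $\phi_v(x)=\omega(x)\,v\cdot x$ takes values in $[-1,1]$, so
\begin{equation}\label{eq:layer}
\phi_v=\int_0^1\big(\one[\phi_v\ge\theta]-\one[\phi_{-v}\ge\theta]\big)\,d\theta.
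\end{equation}
For $\theta>0$ the set $\{\phi_v\ge\theta\}$ belongs to $\mC$. It is defined by $v\cdot x>0$, $(v\cdot x)^2\ge\theta^2$ and $(v\cdot x)^2\ge\theta^2x^\top\Sigma^{-1}x$.

\medskip\noindent{\bf Operation Audit$(S)$.} Run Trim$(S)$ and let $\Gamma=\hE_S[(y-\hat m(S))\,\omega(x)\,x]$. By approximating $\Sigma^{-1}\Gamma/\norm{\Gamma}_{\Sigma^{-1}}$, compute a rational $v$ with $\norm{v}_\Sigma\le1$ and $v\cdot\Gamma\ge\norm{\Gamma}_{\Sigma^{-1}}-\alpha'$. Among the sets $\{\phi_{\pm v}\ge\theta\}$ with $\theta>0$, return the set $C_S$ that maximizes $|\cov_S|$. Only $O(n)$ thresholds need to be tried, and their squares are rational.

\begin{lemma}\label{lem:audit}
If $|\cov_S(C_S)|<\alpha'$, then $\norm{\Gamma}_{\Sigma^{-1}}<3\alpha'$.
\end{lemma}
\begin{proof}
By \eqref{eq:layer}, $v\cdot\Gamma=\hE_S[(y-\hat m(S))\phi_v]\le2|\cov_S(C_S)|$.
\end{proof}

The main loop is the split-and-merge procedure of \cite{GRSW21}, with Audit as its weak learner.

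\medskip\noindent{\bf Algorithm 1.} Start from the partition with one state and repeat the following steps.
\begin{enumerate}
\item Audit every state. Call $S$ \emph{violated} if $|\cov_S(C_S)|\ge\alpha'$.
\item If the violated states have empirical mass at most $\beta/2$, stop. Return the partition and the classifier $h$ that predicts $\sgn(\hat m(S))$ on each state $S$.
\item {\bf Split.} Replace each violated state $S$ by $S\cap C_S$ and $S\setminus C_S$.
\item {\bf Merge.} Cut $[-1,1]$ into $k$ equal intervals, and unite all states whose means $\hat m(S)$ lie in the same interval.
\end{enumerate}

\begin{lemma}\label{lem:rounds}
Algorithm 1 completes at most $1/(\alpha'^2\beta)$ rounds of splitting and merging.
\end{lemma}
\begin{proof}
Use the potential $\sum_S\hD(S)\hat m(S)^2\in[0,1]$. If $S$ is violated, the share $\pi$ of $S$ that lies in $C_S$ is in $(0,1)$. Splitting $S$ raises the potential by $\hD(S)\cov_S(C_S)^2/(\pi(1-\pi))\ge4\alpha'^2\hD(S)$. So Split gains at least $2\alpha'^2\beta$. Merge loses the average variance of the means within an interval, which is at most $(2/k)^2\le\alpha'^2\beta$.
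\end{proof}

The empirical distribution need not have an envelope, because its labels have already been drawn. We therefore analyze the hybrid distribution $\tD$, in which $x$ is uniform on the sample and $y$ is redrawn with mean $f(x)$. It has envelope $(w,\eta)$, and its state means are $\tilde m(S)=\hE_S[f]$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
There are at most $k$ states at the start of each round, so the algorithm makes at most $N=\lceil k/(\alpha'^2\beta)\rceil$ splits. Let $\mB$ be the class of sets accepted by branching programs with at most $N+1$ nodes, each of which queries a set in $\mC$. Whatever the sample is, $\mB$ contains every union of final states, and every set $S\cap C$ with $S$ a final state and $C\in\mC$. On $n$ points, $\mB$ induces at most $N^{O(N)}n^{O(d^2N)}$ subsets.

Let $\xi=\alpha'\beta/(6k)$. By uniform convergence, for $n=\poly(d,1/\eps,\log(1/\delta))$ the following hold with probability $1-\delta$, for all $B\in\mB$:
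\begin{equation}\label{eq:uc}
\big|\hE[(y-f)\one_B]\big|\le\xi,\qquad\big|\hE[y\one_B]-\E[y\one_B]\big|\le\xi,\qquad\big|\hE[G]-\E[G]\big|\le\xi.
\end{equation}

We claim that the final partition is then $(\alpha,\beta)$-multicalibrated for $(\tD,V)$. The violated states and the states of mass below $\beta/(2k)$ together have mass at most $\beta$. Let $S$ be any other state, so that $\xi/\hD(S)\le\alpha'/3$. By \eqref{eq:uc}, $|\hat m(S)-\tilde m(S)|\le\alpha'/3$. By \eqref{eq:layer} and \eqref{eq:uc}, $|\hE_S[(y-f)\phi_v]|\le2\alpha'/3$ whenever $\norm{v}_\Sigma\le1$. Combining these with Lemma~\ref{lem:audit} gives
\[ \big|\hE_S[(f-\tilde m(S))\,\omega\,v\cdot x]\big|\le4\alpha'\norm{v}_\Sigma\qquad\text{for all }v\in\R^d. \]
Since $4\alpha'\cdot8d/\beta=\alpha$, Lemma~\ref{lem:trim} shows that $S$ is $(\alpha,\beta)$-calibrated. This proves the claim.

Let $\tilde h$ predict $\sgn(\tilde m(S))$ on each state. Lemma~\ref{lem:sep} and Theorem~\ref{thm:sandwich} give $\hE[f\tilde h]\ge\hE[G]-2\alpha-2\beta$. Among classifiers that are constant on states, $h$ maximizes $\hE[yh]$. So by \eqref{eq:uc},
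\[ \E[yh]\ge\hE[yh]-2\xi\ge\hE[y\tilde h]-2\xi\ge\hE[f\tilde h]-4\xi\ge\E[G]-2\alpha-2\beta-5\xi\ge\E[G]-2\eps. \]
Thus $h$ has error at most $\bar\eta+\eps$. Lemmas~\ref{lem:trim} and~\ref{lem:rounds} bound the running time.
\end{proof}

\section{Online Multi-calibration at a Near-Optimal Rate}\label{sec:online}

In this section we prove Theorem~\ref{thm:online}. The pair $(w,\eta)$ and the horizon $T\ge2$ are fixed in advance. In round $t$ the adversary, knowing the past, chooses $x_t$ and $f_t\in[-1,1]$ with $\sgn(w\cdot x_t)f_t\ge g(|w\cdot x_t|)$. The learner sees $x_t$ and predicts. The label $y_t$ is then drawn with mean $f_t$, independently of the learner's coins in that round.

The function $\eta_\gamma$ is also a valid envelope, so we replace $\eta$ by it. From now on, $g\le0$ on $[0,\gamma)$. Let $\lambda_0=\ln(T/\gamma)\sqrt{d\ln T/T}$. We must prove the bound $O(\lambda_0T)$, so we may assume $\lambda_0\le1/8$. Let $\lambda=2^{-J}$ be the power of two in $[\lambda_0,2\lambda_0)$. Then $J=O(\log T)$.

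\subsection{Algorithm for Online Multi-calibration}

The learner makes a forecast $p_t$ on the grid of multiples of $1/T$ in $[-1,1]$. The level sets of the forecast are now the states. We keep one \emph{auditor} for each pair $(a,I)$, where $a\in\{2\lambda,4\lambda,\dots,1\}$ is a trimming level and $I$ is an interval of nonnegative grid points. This auditor watches the rounds with $|p_t|\in I$. The role of the right side of \eqref{eq:mc} is played by the Huber penalty
\[ \psi_a(s)=10s^2-10\big(|s|-a/40\big)_+^2. \]
It is even, convex and $(a/2)$-Lipschitz, and it satisfies
\begin{equation}\label{eq:psi}
\max\big(0,\ 10s^2-400|s|^3/a\big)\ \le\ \psi_a(s)\ \le\ \min\big(10s^2,\ a|s|/2\big).
\end{equation}
The following lemma, proved in Appendix~\ref{app}, fixes a constant $c$ used by the algorithm.

\begin{lemma}\label{lem:lc}
There is an absolute constant $c\in(0,1/8]$ with the following property. If $a\in(0,1]$, $|r|\le2$, and $X$ is a log-concave real random variable with $\E[X^2]\le(2ca)^2$, then
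\[ \E\big[e^{rX-\psi_a(X)}\big]\le1+r\,\E[X]-4\,\E[X^2]. \]
\end{lemma}

Each auditor stores a concave function $F$, initially zero, on the ball $K$ of radius $2/\gamma$. Let $\pi$ be the density on $K$ proportional to $e^F$. The auditors, together with one extra player who checks the sign of the forecast, are called \emph{bettors}. Their number is $M\le1+J(T+1)^2$, and each starts with wealth $W=1$.

\medskip\noindent{\bf Algorithm 2.} In round $t$, on input $x_t$:
\begin{enumerate}
\item {\bf Trim.} Each auditor $(a,I)$ computes an estimate $\hat\nu$ of $(\E_{v\sim\pi}[(v\cdot x_t)^2])^{1/2}$ within a factor of two, and sets $\omega_t=\min(1,ca/\hat\nu)$.
\item {\bf Bet.} It computes an estimate $q_t\in[-\frac14,\frac14]$ of $\omega_t\E_{v\sim\pi}[v\cdot x_t]$ within $1/T$. Its bet on the forecast $p$ is $q(p)=q_t\one[|p|\in I]$. The extra bettor bets $q(p)=-\lambda\,\sgn(p)$.
\item {\bf Forecast.} Let $B(p)=\sum Wq(p)$, summed over all bettors. If $B(1)\ge0$, let $p_t=1$. Otherwise, if $B(-1)\le0$, let $p_t=-1$. Otherwise find adjacent grid points $p<p'$ with $B(p)>0\ge B(p')$, and draw $p_t\in\{p,p'\}$ so that $\E[B(p_t)]=0$. Predict $\hat y_t=\sgn(p_t)$.
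\item {\bf Update.} Let $r_t=y_t-p_t$. Multiply each bettor's wealth by $1+r_tq(p_t)$. Each auditor with $|p_t|\in I$ adds $r_t\,\omega_t\,v\cdot x_t-\psi_a(\omega_t\,v\cdot x_t)$ to $F(v)$.
\end{enumerate}

The estimates in Steps 1 and 2 rest on two standard results.

\begin{fact}[\cite{LV06}]\label{fact:sample}
Let $F$ be concave and $L$-Lipschitz on a ball of radius $R$ in $\R^d$. One can sample within total variation distance $\xi$ of the density proportional to $e^F$ using $\poly(d,1/\xi,\log(2+LR))$ evaluations of $F$ and arithmetic operations.
\end{fact}

\begin{fact}[\cite{Bor74}]\label{fact:borell}
Linear images of log-concave distributions are log-concave. There is an absolute constant $C_0$ such that every log-concave real $X$ satisfies $\E|X|^j\le(C_0j)^j(\E[X^2])^{j/2}$ for all $j\ge1$.
\end{fact}

By the case $j=4$, a constant number of samples from $\pi$ gives $\hat\nu$ with probability $0.9$. When $\hat\nu$ is accurate, $\omega_t\,v\cdot x_t$ has second moment at most $(2ca)^2\le1/16$. Then $O(T^2)$ further samples give $q_t$, which we always clip to $[-\frac14,\frac14]$. By taking medians of $O(\log(T/\gamma))$ repetitions, a given auditor fails in a given round with probability at most $\gamma/T$. Each $F$ is $3T$-Lipschitz, so Fact~\ref{fact:sample} gives the running time claimed in Theorem~\ref{thm:online}.

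We first check that no bettor can expect to become rich. Fix a stopping time $\tau\le T$.

\begin{lemma}\label{lem:wealth}
The wealth of each bettor after round $\tau$ satisfies $\E[\ln W]\le1+\ln M$.
\end{lemma}
\begin{proof}
All multipliers lie in $[\frac12,\frac32]$, so wealth stays positive. In round $t$ the total wealth $\overline W$ changes by $(y_t-p_t)B(p_t)$. In the first two cases of Step 3 this is at most zero. In the third case, for either value of $y_t$, its mean over $p_t$ is $\E[(p-p_t)B(p_t)]\le\overline W/T$. So $\overline W_t/(1+1/T)^t$ is a supermartingale, and $\E[\overline W_\tau]\le eM$. Jensen's inequality finishes the proof.
\end{proof}

The next lemma is the online form of Definition~\ref{def:mc}. A single budget pays for both the correlation and the trimmed rounds. Let $\Lambda=d\ln(2T/\gamma)+\ln M+13$.

\begin{lemma}\label{lem:omc}
For every auditor $(a,I)$ and every fixed $u$ with $\norm{u}\le1/\gamma$,
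\[ \E\sum_{t\le\tau}\one[|p_t|\in I]\Big((f_t-p_t)\,\omega_t\,u\cdot x_t-\psi_a(\omega_t\,u\cdot x_t)+\frac{c^2a^2}2\one[\omega_t<1]\Big)\le\Lambda. \]
\end{lemma}
\begin{proof}
Let $Z$ be the average of $e^F$ over $K$. Both $Z$ and the auditor's wealth start at $1$, and they change only when $|p_t|\in I$. In such a round, $Z$ is multiplied by $\E_{v\sim\pi}[e^{r_tX-\psi_a(X)}]$, where $X=\omega_t\,v\cdot x_t$ is log-concave.

Suppose that both estimates are accurate. Then $\E[X^2]\le(2ca)^2$, and $\E[X^2]\ge(ca/2)^2$ if $\omega_t<1$. By Lemma~\ref{lem:lc} the multiplier of $Z$ is at most $1+r_tq_t+2/T-c^2a^2\one[\omega_t<1]$. Since $1+r_tq_t\in[\frac12,\frac32]$, the increase in $\ln Z$ is at most
\[ \ln(1+r_tq_t)+\frac4T-\frac{c^2a^2}2\one[\omega_t<1]. \]
The increase never exceeds $4/\gamma$, and the displayed quantity is always at least $-1$. So a failed estimate adds at most $5/\gamma$ to this bound, and all failures together add at most $5$ in expectation.

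Let $N_\tau$ count the rounds $t\le\tau$ with $|p_t|\in I$ and $\omega_t<1$. Summing over rounds and applying Lemma~\ref{lem:wealth},
\[ \E\big[\ln Z_\tau+c^2a^2N_\tau/2\big]\le\ln M+10. \]
The ball of radius $1/T$ around $u$ lies in $K$, and $F_\tau\ge F_\tau(u)-3$ on it. Hence $\ln Z_\tau\ge F_\tau(u)-3-d\ln(2T/\gamma)$. Finally, $y_t$ has mean $f_t$ given the past, $x_t$, $f_t$, $\omega_t$ and $p_t$, and the past determines whether $t\le\tau$. So we may replace $y_t$ by $f_t$ in $\E[F_\tau(u)]$.
\end{proof}

\subsection{Sandwiching for Online Multi-calibration}

The proof of Theorem~\ref{thm:sandwich} gave each state its own rescaling of $w$. Doing so here would charge $\Lambda$ once per state. We instead share each rescaling $w/\rho$ among many states, and choose its trimming level by the gap between $g(\rho)$ and $|p_t|$.

\begin{lemma}\label{lem:osand}
We have
\[ \E\sum_{t\le\tau}\big(g(|w\cdot x_t|)-|p_t|\big)\le2\lambda T+\frac{J\Lambda}{c^2\lambda}\ln\frac1{\gamma\lambda}. \]
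\end{lemma}
\begin{proof}
For $\rho\in[\gamma,1/\lambda]$ and each level $a$, let $I_{a,\rho}$ be the interval of grid points $b\ge0$ with
\[ a/2<g(\rho)-b\le a. \]
For fixed $\rho$ these intervals are disjoint, and they cover exactly the points $b$ with $g(\rho)-b>\lambda$. Apply Lemma~\ref{lem:omc} to each auditor $(a,I_{a,\rho})$ whose interval is nonempty, with $u=c^2\lambda w/\rho$. Add these at most $J$ inequalities and divide by $c^2\lambda$. The result has the form
\begin{equation}\label{eq:rho}
\E\sum_{t\le\tau}H_t(\rho)\le\frac{J\Lambda}{c^2\lambda}.
\end{equation}

We now bound $H_t(\rho)$ from below in a fixed round. Write $s=|w\cdot x_t|\le1$ and $\Delta=g(s)-|p_t|\le1$. The envelope gives $(f_t-p_t)\,w\cdot x_t\ge\Delta s$. Call $\rho$ \emph{active} if $g(\rho)-|p_t|>\lambda$. If $\rho$ is not active, then $H_t(\rho)=0$. If it is active, exactly one auditor contributes. Let $a$ be its level and $\omega$ its weight in this round, and put $\kappa=\omega s/\rho$. By \eqref{eq:psi}, $10c^2\le1$ and $a\ge2\lambda$,
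\[ H_t(\rho)\ \ge\ \Delta\kappa-\min\big(\lambda\kappa^2,\ a\kappa/2\big)+a\,\one[\omega<1]. \]
There are two cases for an active $\rho$.
\begin{itemize}
\item If $\rho<s$, then $\Delta\ge g(\rho)-|p_t|>a/2$. The correlation pays for the penalty, and $H_t(\rho)\ge0$.
\item If $\rho\ge s$, then $\Delta\le g(\rho)-|p_t|\le a$ and $s/\rho\le1$. The last term pays for the trimming: $\Delta\kappa+a\one[\omega<1]\ge\Delta s/\rho$, whatever the sign of $\Delta$. Also $\lambda\kappa^2\le\lambda s/\rho$. So $H_t(\rho)\ge(\Delta-\lambda)s/\rho$.
\end{itemize}
Integrating against $d\rho/\rho$ gives
\[ \int_\gamma^{1/\lambda}H_t(\rho)\,\frac{d\rho}\rho\ \ge\ (\Delta-\lambda)\,\mu,\qquad\text{where}\quad\mu=\int_\gamma^{1/\lambda}\one[\rho\ge s,\ \rho\text{ active}]\,\frac{s\,d\rho}{\rho^2}\in[0,1]. \]
If $\Delta\le\lambda$, the right side is at least $\Delta-\lambda$. If $\Delta>\lambda$, then $g(s)>0$, so $s\ge\gamma$ and every $\rho\ge s$ is active. Then $\mu=1-s\lambda\ge1-\lambda$. In both cases the integral is at least $\Delta-2\lambda$. The lemma follows by integrating \eqref{eq:rho} against $d\rho/\rho$.
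\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
In round $t$, the wealth of the extra bettor is multiplied by $1+\lambda(|p_t|-y_t\hat y_t)$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, Lemma~\ref{lem:wealth} gives
\[ \E\sum_{t\le\tau}\big(|p_t|-y_t\hat y_t\big)\le4\lambda T+\Lambda/\lambda. \]
We add this to Lemma~\ref{lem:osand}. As $J\Lambda\ln(1/(\gamma\lambda))=O(d\log T\log^2(T/\gamma))=O(\lambda^2T)$, we obtain
\[ \E\sum_{t\le\tau}\big(g(|w\cdot x_t|)-y_t\hat y_t\big)\le O(\lambda T). \]
Each summand equals $2\big(\one[\hat y_t\ne y_t]-\eta_\gamma(|w\cdot x_t|)\big)$.
\end{proof}

\section{Other Related Work}\label{sec:related}

Multi-calibration is due to H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR18}. From \cite{GRSW21} we take the partition view, the exceptional states, and the plan of deriving sandwiching bounds from indistinguishability within states. Splitting and merging go back to Mansour and McAllester \cite{MM02}. They were used against label noise in \cite{KS05}, and to learn Lipschitz monotone functions of a linear form in \cite{Kal04}. The closest earlier algorithm is that of \cite{CKMY20} for misspecified GLMs, which also refines a partition and labels its regions. What we add is the relative guarantee \eqref{eq:mc}, its online form, and the integration over distances in Lemma~\ref{lem:osand}.

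Single-index models with bounded norms and Lipschitz links are learned by the Isotron \cite{KS09}. Omniprediction \cite{GKRSW22} gives agnostic guarantees for them under similar conditions \cite{GGKS23,HTY24}. For Massart halfspaces with a margin, $\widetilde O(\gamma^{-2}\eps^{-2})$ examples suffice \cite{CKST24,DZ24}. The inverse-margin weights of \cite{CKST24,DKTZ24} are relatives of our weights $\omega_t$.

Outlier removal was first used to dispense with a margin in \cite{BFKV98}, and the Forster transform removed the bit length from the sample size in \cite{DKT21}. Our Trim operation is a variant of the leverage-capping reweighting of \cite{CLMMPS15} and of M-estimators of scatter \cite{Mar76}.

Step 3 of Algorithm 2 is defensive forecasting \cite{VTS05}, with the two-point randomization used for online multi-calibration in \cite{GJNPR22}. Okoroafor, Kleinberg and Kim \cite{OKK25} obtain $\sqrt T$ rates by testing thresholds of the forecast in place of its level sets, and our intervals serve the same purpose. Exponential weights with log-concave sampling appear in \cite{KV02}. In \cite{FKLMS18} they give a logarithmic dependence on the norm for logistic regression.

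\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Let $\nu^2=\E[X^2]$, so that $\nu\le2ca\le2c$. Put $Y=rX-\psi_a(X)$. By \eqref{eq:psi}, $|Y|\le3|X|$, and Taylor's theorem gives
\[ e^Y\le1+Y+\tfrac92X^2e^{3|X|}. \]
By Fact~\ref{fact:borell}, when $\nu$ is below a suitable absolute constant,
\[ \E\big[X^2e^{3|X|}\big]\le\nu^2+\sum_{j\ge1}\frac{3^j\,(C_0(j+2)\nu)^{j+2}}{j!}=\nu^2\big(1+O(\nu)\big). \]
So for small enough $c$, the last term of the Taylor bound has mean at most $5\nu^2$. By \eqref{eq:psi} and Fact~\ref{fact:borell}, again for small enough $c$,
\[ \E[\psi_a(X)]\ge10\nu^2-400(3C_0)^3\nu^3/a\ge9\nu^2. \]
Therefore $\E[e^Y]\le1+r\E[X]-9\nu^2+5\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Write $\bar\eta_\gamma=\E[\eta_\gamma(|w\cdot x|)]$. Choose $T=\widetilde O(d\log^2(1/\gamma)/\eps^2)$ so that the bound of Theorem~\ref{thm:online} is at most $\eps T/6$, and run Algorithm 2 on $T$ independent examples. The state of the algorithm before round $t$ defines a randomized classifier $h_t$. Call it \emph{good} if its error under $\D$ is at most $\bar\eta_\gamma+\eps/3$.

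Let $\tau$ be the number of rounds that precede the first good classifier, with $\tau=T$ if none of $h_1,\dots,h_T$ is good. The rounds before $t$ determine whether $t\le\tau$, so $\tau$ is a stopping time. Given the past, each round $t\le\tau$ contributes at least $\eps/3$ in expectation to the sum in Theorem~\ref{thm:online}. Hence $\E[\tau]\le T/2$, and some $h_t$ is good with probability at least $1/2$. Among $O(\log(1/\delta))$ independent runs, some classifier is good with probability $1-\delta/3$.

Now fix the coins of a good classifier at random. By Markov's inequality, the resulting deterministic classifier has error at most $\bar\eta_\gamma+2\eps/3$ with probability at least $\eps/4$. We make $O(\log(1/\delta)/\eps)$ such copies of every $h_t$ from every run. With probability $1-2\delta/3$, some copy has error at most $\bar\eta_\gamma+2\eps/3$.

Finally, draw $O(\log(T/(\eps\delta))/\eps^2)$ fresh examples. With probability $1-\delta/3$ they estimate the error of every copy within $\eps/6$. The copy with the smallest estimate then has error at most $\bar\eta_\gamma+\eps$.
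\end{proof}

\end{document}
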